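\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
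\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On bi-Lipschitz compositions of proximal operators:\\
a sharp exponential threshold for the modulus of averagedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Song and Wang proved that a proximal operator is a bi-Lipschitz homeomorphism exactly when its modulus of averagedness is below $1/2$. We determine what remains of this for compositions. Suppose that a composition of $m$ proximal operators on a Hilbert space $X$ multiplies every distance by at least $e^{-\eps}$, and that $\min\{m,\dim X\}\le e^{s/\eps}$. As $\eps\to0$, its largest possible modulus is asymptotic to $\eps/(1+\cos(s/\pi))$ if $s<\pi^2$, and tends to $1$ if $s>\pi^2$. Beyond the threshold, every invertible linear operator of norm at most $e^{-\eps}$ on an infinite-dimensional space is a composition of proximal operators on the same space. The number of factors needed in the worst case is $e^{\pi^2/\eps}$, up to a power of $\eps$. As an application, we characterize the invertible linear compositions of proximal operators on $\ell^2$, apart from compact perturbations of the identity.
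\end{abstract}

\section{Introduction}

In what follows,
\[
X\neq\{0\}\text{ is a real Hilbert space, with inner product }\scal{\cdot}{\cdot}\text{ and norm }\|\cdot\|,
\]
and $\Id$ is the identity. Linear operators are bounded, and $\dim$ means Hilbert dimension. We use the terminology of \cite{BBM,BC,SW}.

\begin{definition}
An operator $T\colon X\to X$ is $k$-averaged, where $k\in[0,1]$, if $T=(1-k)\Id+kQ$ for a nonexpansive $Q$. The infimum $k(T)$ of such $k$ is the modulus of averagedness of $T$. If $k(T)<1/2$, then $T$ is normally nonexpansive.
\end{definition}

For linear $T$ and $k\in(0,1)$, each of the following inequalities, required for all $x\in X$, is equivalent to $k$-averagedness:
\begin{equation}\label{e:av}
\|x-Tx\|^2\le\frac{k}{1-k}\big(\|x\|^2-\|Tx\|^2\big),\qquad
\|x-Tx\|^2\le 2k\scal{x-Tx}{x}.
\end{equation}

A proximal operator is a mapping $(\Id+\partial f)^{-1}$ with $f$ proper, lower semicontinuous and convex. By Moreau's theorem \cite{Mor}, these are exactly the nonexpansive gradients of convex functions. They include convex projections, their under-relaxations, and gradient steps of size at most $1/L$ on $L$-smooth convex functions. Hence a finite run of many standard algorithms is a composition of proximal operators.

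\begin{definition}[loss]
Let $\eps>0$. A nonexpansive $T\colon X\to X$ has loss at most $\eps$ if
\[
(\forall x\in X)(\forall y\in X)\quad \|Tx-Ty\|\ge e^{-\eps}\|x-y\|.
\]
\end{definition}

The bijective theorem of Song and Wang \cite[Theorem 2.12]{SW} says that normally nonexpansive operators are bi-Lipschitz homeomorphisms. The converse is false in general, but they proved it for proximal operators \cite[Theorem 5.4]{SW}. By their formula \cite[Theorem 6.15]{SW}, a proximal operator with loss at most $\eps$ has modulus at most $(1-e^{-\eps})/2$. Does a small loss also force a small modulus for \emph{compositions} of proximal operators? If not, which bi-Lipschitz operators are such compositions?

The composition rule of Ogura and Yamada \cite{OY} says that $k/(1-k)$ is subadditive. For $m$ proximal factors of loss at most $\eps$, it guarantees normal nonexpansiveness up to about $m=2/\eps$. General firmly nonexpansive factors can indeed turn the space around on this scale. If $R_\phi$ is the rotation of $\RR^2$ by $\phi$, then $\cos(\pi/m)R_{\pi/m}$ is firmly nonexpansive, and its $m$th power is $-e^{-\eps}\Id$ with $m\sim\pi^2/(2\eps)$. Proximal operators can imitate this when spare directions may be collapsed. That mechanism underlies Oikhberg's factorization of strict contractions with large kernels into projections \cite{Oik}, and Goujon's approximation of nonexpansive maps by proximal steps in a larger space \cite{Gou}. A small loss leaves no such directions.

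In the linear case, the question concerns products of positive contractions. Without the norm constraint, a bounded number of positive factors suffices for every matrix of positive determinant \cite{Bal}, and for every invertible operator on complex $\ell^2$ \cite{Phi}. The conditioning of the factors is discussed in \cite{AG}. Matrices that are products of two positive contractions are characterized in \cite{LPW}. The closest quantitative results known to us are the logarithmic estimates for triangular truncation \cite{GK}, with their consequences for successive relaxation \cite{Osw} and Cholesky factors \cite{DOV}.

\emph{Our aim is to find the largest modulus of averagedness of a composition of proximal operators with small loss. It stays of order $\eps$ for exponentially many factors, and a phase transition occurs at $e^{\pi^2/\eps}$ factors. Past this point, in infinite dimensions, every invertible linear operator of norm at most $e^{-\eps}$ is such a composition.}

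The answer is expressed by the strictly increasing function
\begin{equation}\label{e:Phi}
\Phi_\eps(\theta):=\frac{\sinh\eps}{e^{\eps}+\cos\theta},\qquad 0\le\theta\le\pi,
\end{equation}
which runs from $k(e^{-\eps}\Id)=(1-e^{-\eps})/2$ to $k(-e^{-\eps}\Id)=(1+e^{-\eps})/2$. The angle $\theta$ that can be reached with $N$ factors, or in $N$ dimensions, is $(\eps/\pi)\ln N+O(\eps\ln(1/\eps))$.

Section~\ref{s:rigid} proves the upper bound, for arbitrary nonlinear factors (Theorem~\ref{t:rigid}). Section~\ref{s:sharp} shows that relaxed projections onto hyperplanes attain it asymptotically, and locates the transition (Theorems~\ref{t:sharp} and~\ref{t:phase}). In Section~\ref{s:fact} we factor all invertible linear Banach contractions in infinite dimensions, with the optimal exponent (Theorem~\ref{t:fact}). Section~\ref{s:char} extends the factorization to operators of norm one (Theorem~\ref{t:char}).

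\section{Rigidity theorem}\label{s:rigid}

\subsection{Auxiliary results}

Let $\PP$ be the set of invertible self-adjoint operators $S$ with $0\le S\le\Id$, on the space under consideration. These are the linear proximal operators that are normally nonexpansive. We write $\PP^m$ for the set of products of $m$ members of $\PP$, and $\PP^\infty:=\bigcup_m\PP^m$. These sets are invariant under orthogonal conjugation.

\begin{fact}\label{f:gat}\emph{\cite[Theorem 6.42]{BL}}
A Lipschitz map between separable Hilbert spaces is G\^ateaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.
\end{fact}

\begin{fact}[Badea--Beckermann--Crouzeix]\label{f:ann}\emph{\cite{BBC}}
Let $0<r<1$, and let $W$ be an invertible operator on a complex Hilbert space with $\|W\|\le1$ and $\|W^{-1}\|\le1/r$. If $f$ is holomorphic near the annulus $\mathbb A=\{w\in\CC\mid r\le|w|\le1\}$, then
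\[
\|f(W)\|\le(2+2/\sqrt3)\max_{\mathbb A}|f|\le4\max_{\mathbb A}|f|.
\]
\end{fact}

The first lemma reduces our problem to linear factors. In infinite dimensions, the derivative of a bi-Lipschitz homeomorphism need not be onto. Here symmetry excludes this.

\begin{lemma}\label{l:lin}
Let $X$ be separable, and let $T$ be a composition of $m$ proximal operators, with loss at most $\eps$. There is a nonempty set $G\subseteq X$ such that:
\begin{enumerate}
\item At each $x\in G$, the G\^ateaux derivative $T'(x)$ exists, belongs to $\PP^m$, and has loss at most $\eps$.
\item If $k\in(0,1)$ and $T'(x)$ is $k$-averaged for every $x\in G$, then $T$ is $k$-averaged.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=S_m\cdots S_1$, $T_j=S_j\cdots S_1$ and $T_0=\Id$. Each $T_j$ has loss at most $\eps$, because the later factors are nonexpansive. Let $G$ be the set where all $T_j$ are G\^ateaux differentiable. By Fact~\ref{f:gat}, its complement is null for every nondegenerate Gaussian measure.

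(i): Fix $x\in G$ and put $A_j=T_j'(x)$. Each $A_j$ has loss at most $\eps$. Suppose that $A_{j-1}$ is invertible, as is the case for $j=1$. Since $S_j$ is Lipschitz,
\[
(\forall v\in X)\quad S_j(T_{j-1}x+tA_{j-1}v)=T_j(x+tv)+o(t).
\]
Hence $S_j$ has the G\^ateaux derivative $A_jA_{j-1}^{-1}$ at $T_{j-1}x$.

Write $S_j=\nabla\varphi$ and restrict $\varphi$ to a plane through $T_{j-1}x$. The gradient of the restriction is Lipschitz and G\^ateaux differentiable at that point, hence Fr\'echet differentiable there, and so its derivative is symmetric. Thus $A_jA_{j-1}^{-1}$ is self-adjoint. It is also monotone, nonexpansive and bounded below, so it belongs to $\PP$. In particular $A_j$ is invertible, and (i) follows by induction.

(ii): Put $Q=(T-(1-k)\Id)/k$, so that $\|Q'(x)\|\le1$ on $G$. Given $v\ne0$, apply Fubini's theorem to a product Gaussian measure on $\RR v\oplus v^\perp$. For a dense set of $z\in v^\perp$, almost every point of $z+\RR v$ lies in $G$. By integration, $Q$ is nonexpansive on these lines. By continuity, it is nonexpansive on every line parallel to $v$.
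\end{proof}

Next we encode a product by a triangular operator. The construction is the classical cascade of unitary dilations; see \cite{SNF}.

\begin{lemma}\label{l:casc}
Let $S_1,\dots,S_m\in\PP$, and suppose that $T=S_m\cdots S_1$ has loss at most $\eps$. Put $X_j=\overline{\ran}(\Id-S_j)$ and $\HH=X_1\oplus\dots\oplus X_m$. There are linear operators $W\colon\HH\to\HH$, $\Delta\colon\HH\to X$ and $\Gamma,R\colon X\to\HH$ such that:
\begin{enumerate}
\item $W$ is block lower triangular with diagonal blocks $S_j|_{X_j}$, $\|W\|\le1$, and $\|W^{-1}\|\le e^\eps$.
\item $\Gamma^*\Gamma=\Id-T^*T$, \ $\|\Delta\|^2\le1-e^{-2\eps}$, \ and $R^*R=\sum_j(\Id-S_j)(\Id+S_j)^{-1}$.
\item $R=(\Id+W)^{-1}\Gamma$ \ and \ $\Id-T=\Delta R=R^*\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $C_j=(\Id-S_j^2)^{1/2}$. Given $x_0\in X$ and $\xi\in\HH$, define
\[
x_j=S_jx_{j-1}+C_j\xi_j,\qquad \xi_j'=S_j\xi_j-C_jx_{j-1}\qquad(1\le j\le m).
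\]
Step $j$ is an orthogonal transformation of $X\oplus X_j$. Therefore $(x_0,\xi)\mapsto(x_m,\xi')$ is an orthogonal transformation of $X\oplus\HH$, which we write as
\[
\mathcal U=\begin{pmatrix}T&\Delta\\-\Gamma&W\end{pmatrix}.
\]
The triangular form of $W$ is clear, and it makes $W$ and $\Id+W$ invertible. Orthogonality gives
\[
\Gamma^*\Gamma=\Id-T^*T,\qquad \Delta\Delta^*=\Id-TT^*,\qquad W^*W=\Id-\Delta^*\Delta.
\]
Since $\|T^{-1}\|\le e^\eps$, the norm bounds in (i) and (ii) follow.

Define $Rx=(C_j(\Id+S_j)^{-1}x)_j$. This gives the formula for $R^*R$. If $x_0=x$ and $\xi=Rx$, then induction gives $x_j=x$ and $\xi_j'=-\xi_j$ for all $j$. Thus $\mathcal U(x,Rx)=(x,-Rx)$, that is, $\Id-T=\Delta R$ and $(\Id+W)R=\Gamma$. Finally, $\mathcal U$ preserves the inner product of $(x,0)$ and $(y,Ry)$, so $\scal xy=\scal{Tx}{y}+\scal{\Gamma x}{Ry}$.
\end{proof}

It remains to keep $W$ away from $-1$. The next lemma is the source of the constant $\pi^2$.

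\begin{lemma}\label{l:ann}
Let $N\ge1$ be an integer and suppose that $\theta:=(\eps/\pi)\ln N+33\eps<\pi$. Let $W$ be an invertible operator on a complex Hilbert space with $\|W\|\le1$ and $\|W^{-1}\|\le e^\eps$. Suppose that $\prod_j(W-e^{-\beta_j}\Id)=0$ for finitely many $\beta_j\in(0,\eps)$ with $\sum_j\beta_j\le N\eps$. Then
\[
\|(\Id+W)^{-1}\|\le|1+e^{-\eps+i\theta}|^{-1}.
\]
\end{lemma}

\begin{proof}
Put $r=e^{-\eps}$ and let $\mathbb A$ be as in Fact~\ref{f:ann}. Note that $\eps<1$. Arguments of complex numbers are taken in $[-\pi,\pi]$.

Step 1: a function that annihilates $W$. By appending more numbers $\beta_j$, we may assume that $\sum_j\beta_j=N\eps$. Put
\[
\alpha_j=\pi\beta_j/\eps\in(0,\pi),\qquad q_j=e^{i\alpha_j},\qquad b(q)=\prod_j\frac{q-q_j}{q-\bar q_j}.
\]
Since $\sum_j\alpha_j=N\pi$, we have $b(0)=\prod_jq_j^2=1=b(\infty)$. Let $\im q\ge0$. Each factor of $b(q)$ has modulus at most $1$. The $j$th factor differs from $1$ by at most $4\alpha_j/|q|$ if $|q|\ge2$, and from $q_j^2$ by at most $4\alpha_j|q|$ if $|q|\le1/2$. Using $|1-b(q)|\le2$ for the remaining $q$, we obtain
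\begin{equation}\label{e:b}
|1-b(q)|\le4\pi N\min\{|q|,1/|q|\}.
\end{equation}
For $0\le\re s\le\eps$, define
\[
g(e^{-s})=\prod_{n\in\mathbb Z}b\big(e^{i\pi(s+2\pi in)/\eps}\big).
\]
The product is $2\pi i$-periodic. It converges locally uniformly on a slightly wider strip, because $b$ is rational, has no poles in the closed upper half-plane, and equals $1$ at $0$ and $\infty$. So $g$ is holomorphic near $\mathbb A$, and $|g|\le1$ on $\mathbb A$. It vanishes at the points $e^{-\beta_j}$, counted with multiplicity, whence $g(W)=0$. Summing \eqref{e:b} over $n$ yields
\begin{equation}\label{e:g}
(\forall w\in\mathbb A)\quad
|1-g(w)|\le\frac{8\pi N e^{-\pi|\arg w|/\eps}}{1-e^{-2\pi^2/\eps}}\le26Ne^{-\pi|\arg w|/\eps}.
\end{equation}

Step 2: the unitary factor of $W$. Write $W=U|W|$. Then $\|W-U\|\le1-r\le\eps$. Let $e^{i\phi}$, with $|\phi|\le\pi$, belong to the spectrum of $U$, and put $\lambda=(1+\eps)e^{i\phi}$. Approximate eigenvectors of $U$ show that $\|(W-\lambda\Id)^{-1}\|\ge1/(2\eps)$. On the other hand, $(W-\lambda\Id)^{-1}=f(W)$ for $f(w)=(1-g(w))/(w-\lambda)$. By Fact~\ref{f:ann}, some $w\in\mathbb A$ satisfies
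\[
2\ge|1-g(w)|\ge\frac{|w-\lambda|}{8\eps}\ge\frac18.
\]
By \eqref{e:g}, $|\arg w|\le(\eps/\pi)\ln(208N)\le(\eps/\pi)\ln N+2\eps$. Also $|w-\lambda|\le16\eps$, so the points $w/|w|$ and $e^{i\phi}$ are at distance at most $18\eps$. The angle between them is at most $9\pi\eps<29\eps$. Consequently $|\phi|\le\theta-2\eps$.

Step 3: conclusion. Put $a=\theta/2-\eps$ and $a'=\theta/2$. Both lie in $[0,\pi/2]$, and
\[
\frac{\cos a-\cos a'}{\sin a+\sin a'}=\tan\frac\eps2\ge\tanh\frac\eps2=\frac{1-r}{1+r}.
\]
For a unit vector $\xi$, Step 2 and the inequality $1-\cos a\le\sin a$ therefore give
\begin{align*}
\|(\Id+W)\xi\|&\ge2\cos a-(1-r)\ge(1+r)\cos a-(1-r)\sin a\\
&\ge(1+r)\cos a'+(1-r)\sin a'\ge|1+re^{i\theta}|.
\end{align*}
The operator $\Id+W$ is invertible because $W$ has positive spectrum.
\end{proof}

\subsection{Rigidity theorem}

\begin{theorem}[rigidity]\label{t:rigid}
Let $T\colon X\to X$ be a composition of $m$ proximal operators, and suppose that $T$ has loss at most $\eps$. Put
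\[
N=\min\{m,\dim X\},\qquad \theta=\frac\eps\pi\ln N+33\eps.
\]
If $\theta<\pi$, then
\[
k(T)\le\Phi_\eps(\theta)=\frac{\sinh\eps}{e^\eps+\cos\theta}.
\]
\end{theorem}

\begin{proof}
Case 1: $T=S_m\cdots S_1$ with $S_j\in\PP$. Write $S_j=e^{-H_j}$ with $H_j\ge0$. The identity $S_j^{-1}=S_{j-1}\cdots S_1T^{-1}S_m\cdots S_{j+1}$ gives $\|H_j\|\le\eps$. If $\dim X=n<\infty$, then also
\begin{equation}\label{e:det}
\sum_j\|H_j\|\le\sum_j\tr H_j=-\ln\det T\le n\eps.
\end{equation}
Thus $\sum_j\|H_j\|\le N\eps$.

Take $\eps'>\eps$ with $\theta':=\theta\eps'/\eps<\pi$. Approximate each $H_j$ in norm by an operator $\widetilde H_j$ with finite spectrum and $0\le\widetilde H_j\le H_j$. For a close enough approximation, $\widetilde T=e^{-\widetilde H_m}\cdots e^{-\widetilde H_1}$ has loss at most $\eps'$.

Each $\widetilde H_j$ is a combination of nested spectral projections, with positive coefficients whose sum is $\|\widetilde H_j\|$. Hence $\widetilde T$ is a product of operators $e^{-\beta_lQ_l}$, where the $Q_l$ are orthogonal projections, $0<\beta_l<\eps'$, and $\sum_l\beta_l\le N\eps'$. Apply Lemma~\ref{l:casc} to this longer product. The diagonal blocks of $W$ are the scalars $e^{-\beta_l}$, so $\prod_l(W-e^{-\beta_l}\Id)=0$. Lemma~\ref{l:ann} applies to the complexification of $W$. Since $\Id-\widetilde T=\Delta(\Id+W)^{-1}\Gamma$, we get
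\[
\|x-\widetilde Tx\|^2\le\frac{1-e^{-2\eps'}}{|1+e^{-\eps'+i\theta'}|^2}\big(\|x\|^2-\|\widetilde Tx\|^2\big).
\]
Let $\widetilde T\to T$, and then let $\eps'\downarrow\eps$. The limiting coefficient equals $k/(1-k)$ for $k=\Phi_\eps(\theta)$. By \eqref{e:av}, $T$ is $\Phi_\eps(\theta)$-averaged.

Case 2: arbitrary proximal factors. If $X$ is separable, use Case 1 and Lemma~\ref{l:lin}. Otherwise, any two points of $X$ lie in a closed separable infinite-dimensional subspace that is invariant under all the factors. The restricted factors are nonexpansive gradients of convex functions, hence proximal operators. The separable case gives the averagedness inequality for the two points.
\end{proof}

On $\RR^n$, the theorem applies however many factors there are. Finite dimension imposes one more restriction, which we record for comparison with Section~\ref{s:fact}.

\begin{proposition}\label{p:fin}
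Let $0<\eps\le1$ and $n\ge1$. Then $-e^{-\eps}\Id$ is not a composition of proximal operators on $\RR^n$.
\end{proposition}

\begin{proof}
Otherwise $T=-e^{-\eps}\Id$ belongs to $\PP^\infty$ by Lemma~\ref{l:lin}(i). Write its factors as $e^{-H_j}$. By Lemma~\ref{l:casc} and \eqref{e:det},
\[
n<\tr\big((\Id-T)^*(\Id-T)\big)\le\|\Delta\|^2\tr R^*R\le2\eps\sum_j\tr\tanh(H_j/2)\le n\eps^2,
\]
a contradiction.
\end{proof}

\section{Sharpness and phase transition}\label{s:sharp}

In this section and in the proofs of Section~\ref{s:fact}, $\eps$ is smaller than a suitable absolute constant, and the constants in $O(\cdot)$ are absolute.

\subsection{Auxiliary results}

We now go from a triangular matrix back to a product. The computation is the familiar identification of Kaczmarz's method with successive relaxation on a Gram matrix.

\begin{lemma}\label{l:kac}
Let $W$ be a real lower triangular $m\times m$ matrix with $\|W\|\le1$ and all diagonal entries equal to $a\in(0,1)$. Put
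\[
D=(\Id-WW^*)^{1/2},\qquad T=\Id-D(\Id+W^*)^{-1}D.
\]
Then $T$ is a product of $m$ operators $a\Id+(1-a)P_{Z_j}$, where the $P_{Z_j}$ are projections onto linear hyperplanes of $\RR^m$. Moreover, $\|Tx\|=\|W^*x\|$ for all $x$.
\end{lemma}

\begin{proof}
Put $M=(1+a)(\Id+W)^{-1}$ and $V=\sqrt{1+a}\,(\Id+W)^{-1}D$. Then $M$ is lower triangular with unit diagonal, and $VV^*=M+M^*-(1+a)\Id$. So the rows $v_j$ of $V$ satisfy $\|v_j\|^2=1-a$, and $\scal{v_j}{v_l}=M_{jl}$ for $l<j$. The operator $S_j\colon x\mapsto x-\scal{v_j}{x}v_j$ has the required form, with $Z_j=v_j^\perp$.

Let $x_0=x$, $x_j=S_jx_{j-1}$ and $t_j=\scal{v_j}{x_{j-1}}$. Then $t_j=\scal{v_j}{x}-\sum_{l<j}M_{jl}t_l$, so $t=M^{-1}Vx=Dx/\sqrt{1+a}$. Hence $x_m=x-V^*t=Tx$. Finally,
\[
\|x\|^2-\|Tx\|^2=\sum_j(1+a)t_j^2=\|Dx\|^2=\|x\|^2-\|W^*x\|^2.\qedhere
\]
\end{proof}

Toeplitz matrices are a known source of extremal examples for successive relaxation; compare \cite{Osw}. The symbol that we need comes from the universal covering map of the annulus.

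\begin{lemma}\label{l:toep}
Let $\eps^2\le\eta\le\eps-\eps^2$ and $0<\theta\le\pi$, and let $m\ge\eps^{-17}e^{\pi\theta/\eps}$ be an integer. Put
\[
\lambda=e^{-\eta+i\theta},\qquad \tau=1-\frac{1-|\lambda|^2}{1+\bar\lambda}.
\]
There are a product $T$ as in Lemma~\ref{l:kac}, with $a=e^{-\eps/2}$, and a unit vector $y\in\CC^m$ such that $T$ has loss at most $\eps$ and
\[
\|Ty-\tau y\|+\|T^*y-\bar\tau y\|=O(\eps^4).
\]
\end{lemma}

\begin{proof}
Step 1: the symbol. The function $\psi(z)=-\eps/2+(2\eps/\pi)\arctan z$ has real Taylor coefficients and maps the unit disc conformally onto the strip $-\eps<\re\psi<0$. From $|\tan(\alpha+i\beta)|^2=(\cosh2\beta-\cos2\alpha)/(\cosh2\beta+\cos2\alpha)$ we get
\begin{equation}\label{e:tan}
\psi(z)=-\eta'+i\theta'\quad\Longrightarrow\quad
\frac{1-|z|^2}{1+|z|^2}=\frac{\sin(\pi\eta'/\eps)}{\cosh(\pi\theta'/\eps)}.
\end{equation}
Choose $\rho\in(0,1)$ and $\omega$ with $|\omega|=1$ such that $\psi(\rho\omega)=-\eta+i\theta$. Since $\sin(\pi\eta/\eps)\ge2\eps$,
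\begin{equation}\label{e:rho}
2(1-\rho)\ge\frac{1-\rho^2}{1+\rho^2}\ge2\eps e^{-\pi\theta/\eps}.
\end{equation}
Put $w(z)=e^{\psi(\rho z)}$. Then $w(0)=e^{-\eps/2}$ and $w(\omega)=\lambda$. On the closed unit disc we have $e^{-\eps}\le|w|\le1$, and Cauchy's estimate gives $|w'|\le1/(1-\rho)$.

We claim that $|1+w|^{-1}=O(\eps^{-2})$ on the closed disc. Write $\psi(\rho z)=-\eta'+i\theta'$. If $|\theta'|\le\pi-\eps$, then $|1+w(z)|\ge\sin\eps$. Otherwise \eqref{e:tan} and \eqref{e:rho} give $\sin(\pi\eta'/\eps)\ge e^{-\pi}\eps$. Then $\eta'\ge e^{-\pi}\eps^2/\pi$, and the claim follows from $|1+w(z)|\ge1-e^{-\eta'}$.

Step 2: the matrix. Identify $\CC^m$ with the polynomials of degree less than $m$ in $L^2$ of the unit circle. Let $W$ be the compression to this space of multiplication by $w$. It is a real lower triangular Toeplitz matrix with diagonal $e^{-\eps/2}$. This compression is multiplicative on bounded holomorphic symbols, so
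\[
\|W\|\le1,\qquad\|W^{-1}\|\le e^\eps,\qquad\|(\Id+W)^{-1}\|=O(\eps^{-2}).
\]
Define $D$ and $T$ by Lemma~\ref{l:kac}. Then $T$ has loss at most $\eps$.

Step 3: the vector. Let $y(z)=m^{-1/2}\sum_{j=0}^{m-1}(\bar\omega z)^j$. This is a unit vector, and $|y(z)|^2\le4/(m|z-\omega|^2)$ on the circle. Both $\|Wy-\lambda y\|^2$ and $\|W^*y-\bar\lambda y\|^2$ are at most
\[
\int|w-\lambda|^2|y|^2\frac{|dz|}{2\pi}
\le\frac4m\int\min\Big\{\frac4{|z-\omega|^2},\frac1{(1-\rho)^2}\Big\}\frac{|dz|}{2\pi}
=O\Big(\frac1{m(1-\rho)}\Big).
\]
By \eqref{e:rho}, this is $O(\eps^{16})$. Put $d=(1-|\lambda|^2)^{1/2}\ge\eps$. It follows that
\begin{gather*}
Dy-dy=(D+d\Id)^{-1}(D^2-d^2\Id)y=O(\eps^7),\\
(\Id+W^*)^{-1}y-(1+\bar\lambda)^{-1}y=(1+\bar\lambda)^{-1}(\Id+W^*)^{-1}(\bar\lambda y-W^*y)=O(\eps^4).
\end{gather*}
Substitution into the formula for $T$ gives $Ty=\tau y+O(\eps^4)$. The same computation applies to $T^*=\Id-D(\Id+W)^{-1}D$.
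\end{proof}

\subsection{The threshold}

\begin{theorem}[sharpness]\label{t:sharp}
Let $0<\theta\le\pi$, and let $m\ge\eps^{-17}e^{\pi\theta/\eps}$ be an integer. On $\RR^m$ there is $T\in\PP^m$, a composition of under-relaxed projections onto hyperplanes, such that $T$ has loss at most $\eps$ and
\[
k(T)\ge(1-O(\eps))\,\Phi_\eps(\theta).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:toep} with $\eta=\eps-\eps^2$. We have
\[
|1-\tau|\ge\re(1-\tau)\ge(1-|\lambda|^2)/2\ge\eps/2.
\]
Adding the second inequality in \eqref{e:av} for the real and imaginary parts of $y$, we obtain
\[
k(T)\ge\frac{\|y-Ty\|^2}{2\re\scal{y-Ty}{y}}
=(1+O(\eps^3))\frac{|1-\tau|^2}{2\re(1-\tau)}
=(1+O(\eps^3))\frac{1-|\lambda|^2}{2(1+\re\lambda)}.
\]
The last fraction is $\Phi_\eta(\theta)$, which is at least $\Phi_\eps(\theta)\sinh\eta/\sinh\eps=(1-O(\eps))\Phi_\eps(\theta)$.
\end{proof}

The two bounds meet, and this gives our main result.

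\begin{theorem}[phase transition]\label{t:phase}
Fix $s>0$. Let $\kappa(s,\eps)$ be the supremum of $k(T)$ over all $T$ that have loss at most $\eps$ and are compositions of at most $e^{s/\eps}$ proximal operators on a real Hilbert space. Then
\[
\lim_{\eps\downarrow0}\frac{\kappa(s,\eps)}{\eps}=\frac1{1+\cos(s/\pi)}\quad\text{if }s<\pi^2,
\qquad
\lim_{\eps\downarrow0}\kappa(s,\eps)=1\quad\text{if }s>\pi^2.
\]
The same holds if $e^{s/\eps}$ bounds the dimension of the space and the number of factors is unrestricted.
\end{theorem}

\begin{proof}
Put $m=\lfloor e^{s/\eps}\rfloor$. The upper bounds follow from Theorem~\ref{t:rigid} and from $k(T)\le1$. For the lower bounds, apply Theorem~\ref{t:sharp} with $\theta=\min\{\pi,(\eps/\pi)\ln(\eps^{17}m)\}$. If $s<\pi^2$, then $\theta\to s/\pi$. If $s>\pi^2$, then $\theta=\pi$ for small $\eps$, and $\Phi_\eps(\pi)\to1$.
\end{proof}

We can also locate, to second order, the point where the converse of the bijective theorem fails.

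\begin{corollary}[failure of normal nonexpansiveness]\label{c:normal}
Consider the compositions of proximal operators that have loss at most $\eps$ and are not normally nonexpansive. Let $N(\eps)$ be either the least number of factors, or the least dimension, for which one exists. Then
\[
\ln N(\eps)=\frac{\pi^2}{\eps}-\pi\sqrt{\frac2\eps}+O\Big(\ln\frac1\eps\Big).
\]
\end{corollary}

\begin{proof}
We have $\Phi_\eps(\theta)<1/2$ exactly when
\[
\theta<\theta_*:=\arccos(-e^{-\eps})=\pi-\sqrt{2\eps}+O(\eps^{3/2}).
\]
Theorem~\ref{t:rigid} gives $\ln N(\eps)\ge\pi\theta_*/\eps-33\pi$. For $\theta=\theta_*+\eps<\pi$ we have $\cos\theta=-e^{-\eps}-(\sqrt2+o(1))\eps^{3/2}$. Hence $2\Phi_\eps(\theta)=1+(1+o(1))\sqrt{\eps/2}$, and Theorem~\ref{t:sharp} gives $N(\eps)\le\lceil\eps^{-17}e^{\pi\theta/\eps}\rceil$.
\end{proof}

\section{Factorization of Banach contractions}\label{s:fact}

\subsection{Auxiliary results}

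Taking $\eta=\eps^2$ in Lemma~\ref{l:toep} reverses one direction while hardly shortening it. We first make this reversal exact.

\begin{lemma}\label{l:small}
Let $E$ be a real square matrix with $\|E-\Id\|=O(\eps^4)$. Then $e^{-\delta}E\in\PP^4$ for some $\delta=O(\eps^2)$.
\end{lemma}

\begin{proof}
In the polar decomposition $E=U|E|$, both factors are $\Id+O(\eps^4)$. So $U$ is an orthogonal sum of an identity and plane rotations $R_\phi$ with $0\le\phi=O(\eps^4)$. For $t=\sqrt{\tan\phi}$, put
\[
A=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad B=\begin{pmatrix}1+t&0\\0&1-t\end{pmatrix}.
\]
The matrix $R_{-\phi}AB$ is symmetric and close to $\Id$, so $R_\phi=AB|AB|^{-1}$. Taking orthogonal sums, we write $E$ as a product of four positive definite matrices of the form $\Id+O(\eps^2)$. Divide each of them by its norm.
\end{proof}

\begin{lemma}\label{l:seed}
Let $m=\lceil\eps^{-17}e^{\pi^2/\eps}\rceil$ and $\gamma=C_0\eps^2$, where $C_0$ is a sufficiently large absolute constant. There is an orthogonal operator $\Omega$ on $\RR^{m-1}$ such that
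\[
(-e^{-\gamma})\oplus e^{-\eps-\gamma}\Omega\in\PP^{m+5}\quad\text{on }\RR\oplus\RR^{m-1}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:toep} with $\eta=\eps^2$ and $\theta=\pi$. Then $\tau=-e^{-\eps^2}$ is real. Replacing $y$ by the larger of its real and imaginary parts, normalized, we may assume that $y\in\RR^m$.

Let $T_1$ be the compression of $T$ to $y^\perp$, and put $\widetilde T=\tau\oplus T_1$ on $\RR y\oplus y^\perp$. The estimates for $Ty$ and $T^*y$ give $\|\widetilde T-T\|=O(\eps^4)$. Applying Lemma~\ref{l:small} to $\widetilde TT^{-1}$, we get $e^{-\delta}\widetilde T\in\PP^{m+4}$ with $\delta=O(\eps^2)$. The singular values of $T_1$ are at least $e^{-\eps}-O(\eps^4)$. For large $C_0$, it follows that
\[
e^{\delta-\gamma+\eps^2}\oplus e^{\delta-\gamma-\eps}|T_1|^{-1}\in\PP.
\]
Multiply $e^{-\delta}\widetilde T$ on the right by this operator, and put $\Omega=T_1|T_1|^{-1}$.
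\end{proof}

A symmetry is a self-adjoint orthogonal operator. We call it \emph{full} if its eigenspace for $-1$ has the dimension of the whole space. The following is a real version of observations of Halmos and Kakutani \cite{HK}.

\begin{lemma}\label{l:sym}
Let $U$ be an orthogonal operator on an infinite-dimensional $X$. Then:
\begin{enumerate}
\item $U$ is a product of exactly four full symmetries.
\item $X=Y\oplus F$, where $Y$ and $F$ reduce $U$ and $\dim Y=\dim F=\dim X$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the real spectral theorem, $U$ is orthogonally equivalent to
\[
\Id\oplus(-\Id)\oplus\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix},
\]
where $\Theta$ is a multiplication operator on a real $L^2$ space and some summands may be absent.

(i): Multiplying the last summand by $\operatorname{diag}(\Id,-\Id)$ gives a symmetry. So $U$ is a product of two symmetries. After changes of sign, $U=\pm\sigma_1\sigma_2$ with $\sigma_1$ and $\sigma_2$ full. Now write $\pm\Id=\sigma(\pm\sigma)$, where both $\sigma$ and $-\sigma$ are full.

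(ii): One of the three summands has dimension $\dim X$. Halve it by splitting an orthonormal basis or the underlying measure space.
\end{proof}

\subsection{Factorization theorem}

The idea is to rotate each half of the space at the expense of the other half. Each half then pays the loss $\eps$ only once, which preserves the constant $\pi^2$.

\begin{theorem}[factorization with optimal exponent]\label{t:fact}
There is an absolute constant $C$ such that the following hold for every infinite-dimensional $X$ and every $\eps\in(0,1]$.
\begin{enumerate}
\item Every invertible linear $T\colon X\to X$ with $\|T\|\le e^{-\eps}$ is a composition of at most $C\eps^{-17}e^{\pi^2/\eps}$ linear, normally nonexpansive proximal operators on $X$.
\item Every representation of $-e^{-\eps}\Id$ as a composition of proximal operators on $X$, linear or not, has at least $C^{-1}e^{\pi^2/\eps}$ factors.
\end{enumerate}
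\end{theorem}

\begin{proof}
(i): By enlarging $C$, it suffices to treat small $\eps$. Let $m,\gamma,\Omega$ be as in Lemma~\ref{l:seed}. Let $U$ be orthogonal, and write $U=U_Y\oplus U_F$ according to Lemma~\ref{l:sym}(ii).

Split $F=F_1\oplus\dots\oplus F_4$, and identify each $F_j$, once and for all, with an orthogonal sum of $\dim X$ copies of $\RR^{m-1}$. Let $\Omega_j$ be the corresponding sum of copies of $\Omega$, and put $\Omega_F=\Omega_1\oplus\dots\oplus\Omega_4$.

Let $\sigma$ be a full symmetry of $Y$. Take the orthogonal sum of $\dim X$ copies of the factorization in Lemma~\ref{l:seed}, acting on $\ker(\sigma+\Id)\oplus F_j$. Extend its factors by the identity, and append one factor that multiplies $\ker(\sigma-\Id)$ by $e^{-\gamma}$. We obtain a member of $\PP^{m+6}$ that equals $e^{-\gamma}\sigma$ on $Y$, equals $e^{-\eps-\gamma}\Omega_j$ on $F_j$, and fixes the other three parts of $F$. Use this once for each $j$. By Lemma~\ref{l:sym}(i),
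\[
e^{-4\gamma}V\oplus e^{-\eps-\gamma}\Omega_F\in\PP^{4(m+6)}\quad\text{for every orthogonal }V\text{ on }Y.
\]
Here $\Omega_F$ does not depend on $V$. Exchanging the roles of $Y$ and $F$, we find an orthogonal $\Omega_Y$ on $Y$ such that
\[
e^{-\eps-\gamma}\Omega_Y\oplus e^{-4\gamma}V'\in\PP^{4(m+6)}\quad\text{for every orthogonal }V'\text{ on }F.
\]
Choose $V=U_Y\Omega_Y^{-1}$ and $V'=\Omega_F^{-1}U_F$, and multiply. This gives $e^{-\eps-5\gamma}U\in\PP^{8(m+6)}$.

By polar decomposition, every invertible operator of norm at most $e^{-\eps-5C_0\eps^2}$ therefore belongs to $\PP^{8m+49}$. Apply this with $\eps'=\eps-5C_0\eps^2$ in place of $\eps$. Since $\eps'+5C_0\eps'^2\le\eps$ and $\pi^2/\eps'=\pi^2/\eps+O(1)$, assertion (i) follows.

(ii): The operator $-e^{-\eps}\Id$ has loss at most $\eps$ and modulus $\Phi_\eps(\pi)$. Since $\Phi_\eps$ is strictly increasing, Theorem~\ref{t:rigid} shows that the number $m$ of factors satisfies $(\eps/\pi)\ln m+33\eps\ge\pi$.
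\end{proof}

\begin{example}
Let $T=-e^{-\eps}\Id$ with $\eps$ small. On $\ell^2$, viewed as a sum of planes, about $\pi^2/(2\eps)$ firmly nonexpansive factors suffice to produce $T$. The least number of proximal factors is $\exp(\pi^2/\eps+O(\ln(1/\eps)))$. On $\RR^n$, no number of proximal factors suffices, by Proposition~\ref{p:fin}.
\end{example}

\begin{remark}
The constants $33$ and $17$ have not been optimized. We do not know the exact power of $\eps$ that multiplies $e^{\pi^2/\eps}$ in Theorem~\ref{t:fact}.
\end{remark}

\section{Characterization of invertible linear compositions}\label{s:char}

A monotone linear operator $A$ is \emph{angle-bounded} if, for some $a\ge0$,
\[
(\forall x\in X)(\forall y\in X)\quad|\scal{Ax}{y}-\scal{Ay}{x}|\le a\scal{Ax}{x}^{1/2}\scal{Ay}{y}^{1/2}.
\]
For a product $T$ of orthogonal projections, it is known that $\Id-T$ has this property \cite{DD,BS}. The new content of the next theorem is the implication (iii)$\Rightarrow$(ii).

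\begin{theorem}[characterization]\label{t:char}
Let $X$ be separable, and let $T\colon X\to X$ be linear, invertible and nonexpansive. Suppose that $\Id-T$ is not compact. Then the following are equivalent:
\begin{enumerate}
\item $T$ is a finite composition of proximal operators on $X$.
\item $T\in\PP^\infty$.
\item $k(T)<1$ and $\Id-T$ is angle-bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{l:lin}(i) gives (i)$\Leftrightarrow$(ii). Put $D=(\Id-T^*T)^{1/2}$, and let $\mathcal A$ be the set of operators $DKD$ with $K$ linear. It is an algebra closed under adjoints. We have
\[
2\scal{x-Tx}{x}=\|Dx\|^2+\|x-Tx\|^2.
\]
By \eqref{e:av}, $k(T)<1$ thus means that $\scal{x-Tx}{x}$ is comparable to $\|Dx\|^2$. Separating the symmetric and skew parts of $\Id-T$, we see that (iii) is equivalent to a bound $|\scal{x-Tx}{y}|\le a\|Dx\|\|Dy\|$. This says that $\Id-T\in\mathcal A$.

(ii)$\Rightarrow$(iii): By Lemma~\ref{l:casc}, $\scal{x-Tx}{y}=\scal{\Gamma x}{(\Id+W)^{-1}\Gamma y}$ and $\|\Gamma x\|=\|Dx\|$.

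(iii)$\Rightarrow$(ii): Let $\mathcal G$ be the group of orthogonal operators in $\Id+\mathcal A$. Since $|T|^{-1}-\Id=D|T|^{-1}(\Id+|T|)^{-1}D$, the polar factor $T|T|^{-1}$ belongs to $\mathcal G$. Every $U\in\mathcal G$ maps $\ran D$ into itself and satisfies $U^*D^2U\le c_UD^2$ for some constant $c_U$. Call $U\in\mathcal G$ \emph{attainable} if, for every $\delta>0$, there is $P\in\PP$ with
\[
\Id-P\le\delta D^2\quad\text{and}\quad UP\in\PP^\infty.
\]

Step 1: it suffices to show that $U=T|T|^{-1}$ is attainable. Take $P$ for $\delta=1/2$. Then $|T|\le\Id-D^2/2\le P$. Consider the geometric mean of $P^{-1}$ and $|T|$,
\[
A=P^{-1/2}\big(P^{1/2}|T|P^{1/2}\big)^{1/2}P^{-1/2}.
\]
It satisfies $APA=|T|$, and $A\in\PP$ by operator monotonicity of the square root. Hence $T=(UAU^*)(UP)A\in\PP^\infty$.

Step 2: products of attainable operators are attainable. Take $P_1,P_2$ for $U_1,U_2$ and a given $\delta$. Put $Q=U_1^*P_2U_1$ and $P=QP_1^2Q\in\PP$. Then
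\[
U_2U_1P=(U_2P_2)(U_1P_1)P_1Q\in\PP^\infty.
\]
With $c=c_{U_1}$ we have $\Id-Q\le c\delta D^2$, and so $\|DQx\|\le\|Dx\|+\|x-Qx\|\le(1+\sqrt{c\delta})\|Dx\|$. Therefore
\[
\Id-P=(\Id-Q^2)+Q(\Id-P_1^2)Q\le2\delta\big(c+(1+\sqrt{c\delta})^2\big)D^2,
\]
and the coefficient tends to $0$ with $\delta$.

Step 3: elementary operators are attainable. Call an orthogonal $U$ \emph{elementary} if it fixes $Z^\perp$ pointwise for some closed infinite-dimensional subspace $Z\subseteq\ran D$. By Douglas' lemma \cite{Dou}, $P_Z=DB$ for a linear $B$, so $P_Z=DBB^*D\le\|B\|^2D^2$. Hence $U-\Id=P_Z(U-\Id)P_Z\in\mathcal A$. For each $t\in(0,1)$, Theorem~\ref{t:fact}, applied on $Z$, gives $U(\Id-tP_Z)\in\PP^\infty$. Thus $U$ is attainable.

Step 4: every $U\in\mathcal G$ is a product of elementary operators. Since $\Id-T\in\mathcal A$ is not compact, neither is $D$. So $\ran D$ contains an infinite-dimensional spectral subspace of $D$. In it, choose inductively orthonormal sequences $(e_n)$ and $(f_n)$ such that every $f_n$ is orthogonal to all $e_l$ and all $Ue_l$. Each choice is subject to finitely many linear conditions.

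The symmetry that exchanges $Ue_n$ with $f_n$ for all $n$ is elementary, and so is the one that exchanges $f_n$ with $e_n$. After composing $U$ with them, we may assume that $U$ fixes $F=\overline{\operatorname{span}}\{e_n\}\subseteq\ran D$ pointwise. Put $Y=F^\perp$, which is infinite-dimensional, and $U_0=U|_Y$.

Let $L=D|_Y$. Then $\Id-U_0=L^*KL$ for some $K$, and $\ran|L|=\ran L^*=P_Y(\ran D)\subseteq\ran D$. Taking for $D_0$ a large multiple of $|L|$, we can write
\[
\Id-U_0=D_0K_0D_0,\qquad\|K_0\|\le1,\qquad\ran D_0\subseteq\ran D.
\]
Define the following operators on $Y$:
\[
S=(\Id+D_0^2)^{-1/2},\quad E=D_0S,\quad\Sigma=\tfrac12(K_0-K_0^*),\quad V=\Sigma-(\Id+\Sigma^2)^{1/2}.
\]
Then $S^2+E^2=\Id$, $V$ is orthogonal, and $V-K_0$ is self-adjoint. Also $\Id-V$ is invertible, because its symmetric part is at least $\Id$. Identify $F$ with a copy of $Y$, and consider the isometries from $Y$ into $X=Y\oplus F$ given by
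\[
J_0=(\Id,0),\quad J_1=(S,E),\quad J_2=(U_0S,VE),\quad J_3=(U_0,0).
\]
The operators $J_0^*J_1=J_2^*J_3=S$ and $J_1^*J_2=S^2+E(V-K_0)E$ are self-adjoint. So for $l=1,2,3$, the ranges of $J_{l-1}+J_l$ and $J_{l-1}-J_l$ are orthogonal. The symmetry $\sigma_l$ whose eigenspace for $-1$ is $\overline{\ran}(J_{l-1}-J_l)$ therefore satisfies $\sigma_lJ_{l-1}=J_l$.

This eigenspace lies in the graph $\{(B_lv,v)\mid v\in F\}$, where
\[
B_1=-E(\Id+S)^{-1},\qquad B_2=D_0K_0(\Id-V)^{-1},\qquad B_3=U_0B_1V^{-1}.
\]
Each $B_l$ has range in $\ran D_0$, so its graph is a closed infinite-dimensional subspace of $\ran D$. Thus each $\sigma_l$ is elementary. Finally, $\sigma_3\sigma_2\sigma_1$ agrees with $U$ on $Y=F^\perp$, so $(\sigma_3\sigma_2\sigma_1)^{-1}U$ is elementary as well.

By Steps 2--4, every member of $\mathcal G$ is attainable, and Step 1 finishes the proof.
\end{proof}

\begin{example}
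The noncompactness assumption cannot be omitted. On $\RR^2\oplus\ell^2$, the operator $T=(-\tfrac12\Id)\oplus\Id$ satisfies (iii). If it belonged to $\PP^\infty$, every factor would preserve the norms of the vectors in $\ell^2$, and hence would fix them. Restricting the factors to $\RR^2$ would contradict Proposition~\ref{p:fin}.
\end{example}

\end{document}
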